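# Minimax Estimation of Group-wise Mixtures in Multi-Task Regression with Fewer Observations than Active Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-task regression model of Yao, Dai, Wang, Liu and Zhang, each group of coefficients follows its own mixture of a point mass at zero and Gaussian components. Their guarantee covers two Gaussian components, requires a good initial value, and needs enough observations to solve each regression separately. We give a polynomial-time estimator for any fixed number of components with bounded centers. It needs no initial value and does not rely on recovering individual coefficient vectors. We bound its error for the centers and its excess misclassification risk, and we prove lower bounds for every normalized design. For Gaussian designs with $g$ active groups of size $d$, the bounds match up to constants once the sample size exceeds $d\sqrt g$ by logarithmic factors, although there are $gd$ active coefficients. The rates are also sharp in the separation of the centers, and they improve on known bounds even for a single Gaussian mixture.

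## 1 Introduction

Clusters are sometimes visible only through the way entities respond to outside factors. Brain regions, for example, can be grouped by how a gene affects them. Yao et al. model this with $p$ linear regressions that share $n$ observations of $q$ groups of $d$ covariates. At most $g$ groups are active, and the coefficients of each active group follow a mixture across the regressions.

Theorem 1 of Yao et al. treats two Gaussian components at a fixed separation. It bounds the error of the centers by $\sqrt{d/p}$ and the excess misclassification risk by $d/p$. It assumes $n\gg gd\log(pqd)$, conditions on exact support recovery in every regression, and starts the EM algorithm near the truth. The case of more components is left open.

We allow any fixed number $K$ of components at any separation $\Delta\le1$. For Gaussian designs, and for $n$ as small as $d\sqrt g$ times logarithmic factors, we show that the minimax error of the centers has order

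$$
\tau_*\min\Big\{\Big(\frac dp\Big)^{1/4},\Big(\frac{\tau_*}{\Delta}\Big)^{K-1}\sqrt{\frac dp}\Big\}+\tau_*\Big(\frac{\tau_*}{\Delta}\Big)^{2K-2}\sqrt{\frac{\log(eg)}p},\qquad \tau_*^2=1+\frac{gd+\sigma^2}{n}. \tag{1.1}
$$

Here $\sigma^2$ is the noise variance, and $p$ is assumed large enough to select the groups and resolve the components. We determine the minimax excess risk as well. In effect, the other active groups act as extra noise of variance $gd/n$.

Much is known about a directly observed Gaussian mixture. Wu and Yang (2020) obtain separation-dependent rates in one dimension. Doss et al. (2023) find the high-dimensional minimax rates without separation, and He and Cheng (2026) attain the optimal density estimation rate in polynomial time. Pham et al. (2026) study separation in sparse, over-specified mixtures.

The closest bounds are those of Nguyen et al. (2026). Their Wasserstein error is $\Delta^{-(2K-1)}\sqrt{d\log p/p}$ when the centers form one tight cluster, and $\Delta^{-(4K-3)}\sqrt{d\log p/p}$ in general. Our result gives $\Delta^{-(K-1)}\sqrt{d/p}+\Delta^{-(2K-1)}/\sqrt p$ for every configuration. To our knowledge, the joint dependence on $d$ and $\Delta$ in (1.1) is new even in this special case.

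The regime $n<gd$ also has precedents. Covariances can reveal a common support larger than the sample size (Pal and Vaidyanathan, 2015; Khanna and Murthy, 2017; Fengler et al., 2021). The laws of independent factors can be identified from fewer linear measurements than factors (Székely and Rao, 2000; Bonhomme and Robin, 2010). Fan et al. (2026) estimate one common scalar prior from a single regression with sublinear sample size. These works do not give minimax rates for group-specific mixtures.

Section 2 states the model and Section 3 describes the estimator. Section 4 proves the upper bound (Theorem 1) and the lower bound (Theorem 2), and then verifies the design condition.

## 2 Model

We observe a fixed design $X=[X_1,\dots,X_q]$, with $X_\ell\in\mathbb R^{n\times d}$, and responses

$$
y_j=\sum_{\ell=1}^qX_\ell b_{\ell j}+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I_n),\qquad 1\le j\le p. \tag{2.1}
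$$

All the $b_{\ell j}$ and $\varepsilon_j$ are independent. Outside an unknown active set $S$ we have $b_{\ell j}=0$. For $\ell\in S$,

$$
b_{\ell j}\sim w_{\ell0}\delta_0+\sum_{k=1}^{K_\ell}w_{\ell k}N(\mu_{\ell k},I_d).
$$

Let $z_{\ell j}\in\{0,\dots,K_\ell\}$ be the label. Put $\mu_{\ell0}=0$ and $\omega_{\ell k}=w_{\ell k}/(1-w_{\ell0})$ for $k\ge1$.

As in Yao et al., a rule $\hat z:\mathbb R^d\to\{1,\dots,K_\ell\}$ is assessed on a fresh coefficient vector from the Gaussian part of the mixture. With $\phi$ the standard normal density, its misclassification probability exceeds that of the Bayes rule by

$$
\mathcal R_\ell(\hat z)=\int\Big\{\max_k\omega_{\ell k}\phi(b-\mu_{\ell k})-\omega_{\ell \hat z(b)}\phi(b-\mu_{\ell \hat z(b)})\Big\}\,db. \tag{2.2}
$$

## 3 Methodology

Write $U_\ell=X_\ell/\sqrt n$ and $U_J=[U_\ell]_{\ell\in J}$. When $n<gd$, the vectors $b_{\ell j}$ cannot be recovered. Their cumulants, however, add across groups, and they can be separated using only the maps $A\mapsto U_\ell AU_\ell^\top$. This is the principle behind Bonhomme and Robin (2010). Cumulants of order two and higher do not determine the mean, so we recover it from the point mass at zero.

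Let $\Pi$ be a known, efficiently computable orthogonal projection on the space of $n\times n$ matrices, with $\Pi(I_n)=0$. For $d\times d$ blocks $A=(A_\ell)_{\ell\in J}$, define

$$
\mathcal L_JA=\Pi\Big(\sum_{\ell\in J}U_\ell A_\ell U_\ell^\top\Big).
$$

Let $\mathcal K_r$ be the $r$th cumulant tensor of $b_{\ell1}$, with $\ell$ suppressed. Brackets denote contraction, and a matrix argument fills two slots.

The procedure uses $\sigma$, a level $\alpha\in(0,1)$, and the quantities $K,g,\Delta,c_0,M,\kappa$ of Section 4. Set

$$
\tau^2=1+\|U_S\|^2+\sigma^2/n,\qquad\gamma=\tau/\Delta,\qquad L=\log(eg/\alpha),
$$

$$
c_1=\frac{c_0^2}{24\kappa^3},\qquad C_1=2+\frac{\kappa(2+M^2)^2}{c_1}.
$$

Split the tasks into two halves. For each $2\le r\le2K-1$, cut each half into disjoint $r$-tuples. Following Good (1975), associate with a tuple $(j_1,\dots,j_r)$ the vector

$$
\tilde y=n^{-1/2}\sum_{a=1}^re^{2\pi\mathrm ia/r}y_{j_a}.
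$$

Transposes of complex vectors are taken without conjugation. For $\ell\in S$, let $T_\ell(A)$ be the matrix $T$ in the range of $\mathcal L_S$ that satisfies

$$
U_{\ell'}^\top TU_{\ell'}=\mathbb 1\{\ell'=\ell\}A\qquad\text{for all }\ell'\in S. \tag{3.1}
$$

With $U_\ell^+$ the pseudoinverse, define

$$
Q_r(A;u_3,\dots,u_r)=\frac1r\operatorname{Re}\Big\{\tilde y^\top T_\ell(A)\tilde y\prod_{i=3}^ru_i^\top U_\ell^+\tilde y\Big\}. \tag{3.2}
$$

Lemma 5 shows that $Q_r$ is unbiased for $\mathcal K_r[A,u_3,\dots,u_r]$. It is multilinear, so leaving one slot free gives an unbiased vector statistic.

The estimator has five steps. After Step 1, $\hat S$ replaces $S$ in all definitions, and the remaining steps are run for each $\ell\in\hat S$.

- **Step 1: select the groups.** Average $\frac12\Pi(\tilde y\tilde y^\top)$ over the pairs of the first half to obtain $\hat\Sigma$. Put
$$\Lambda(J)=\min_A\|\hat\Sigma-\mathcal L_JA\|_F^2+2c_1d|J|.$$
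Starting from $J=\emptyset$, add or delete one group whenever this lowers $\Lambda$ by at least $c_1d$, for at most $C_1g$ moves. Return the final set $\hat S$ and its least squares blocks $\hat A_\ell$. This is a forward-backward search in the style of Zhang (2011).

- **Step 2: reduce the dimension.** Let $V=[v_1,\dots,v_K]$ hold the top $K$ eigenvectors of $(\hat A_\ell+\hat A_\ell^\top)/2$. Write $u^\perp=(I-VV^\top)u$ and $A_0=(I-VV^\top)/(d-K)$.

- **Step 3: estimate cumulants.** Apply the mean estimator of Lemma 1 to (3.2) on the second half. Estimate the scalars
$$\mathcal K_r[v_{i_1},\dots,v_{i_r}]\ \ (2\le r\le2K-1),\qquad\mathcal K_2[A_0],\qquad\mathcal K_3[A_0,v_i],$$
and the vectors
$$\mathcal K_r[\,\cdot\,,v_{i_2},\dots,v_{i_r}]\ \ (2\le r\le K),\qquad \mathcal K_3[A_0,\cdot\,].$$
Set $\hat w_0=1-\hat{\mathcal K}_2[A_0]$. If $U_S^\top U_S\succeq\kappa^{-1}I$, estimate $\mathcal K_1[v_i]$ and $\mathcal K_1^\perp$ by Lemma 1 from the $\ell$th block of $U_S^+y_j/\sqrt n$. Otherwise set
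$$\hat{\mathcal K}_1[v_i]=\frac{\hat{\mathcal K}_3[A_0,v_i]}{\hat w_0},\qquad\hat{\mathcal K}_1^\perp=\frac{\hat{\mathcal K}_3[A_0,\cdot\,]^\perp}{\hat w_0\{1+2/(d-K)\}}.$$
Divide the failure probability $\alpha/2$ equally among all uses of Lemma 1.

- **Step 4: fit the projected mixture.** Let $x_k=V^\top\mu_k$. For a multi-index $a$, put $m_a=\sum_{k\ge1}w_kx_k^a$ and $h_a=\sum_{k\ge1}w_kx_k^a\mu_k^\perp$. With $\Psi(s)=\sum_{r\ge1}\mathcal K_r[(Vs)^{\otimes r}]/r!$, we have
$$\sum_a\frac{m_as^a}{a!}=e^{-\|s\|^2/2}\big(e^{\Psi(s)}-w_0\big),\qquad\sum_a\frac{h_as^a}{a!}=e^{\Psi(s)-\|s\|^2/2}\sum_{r\ge1}\frac{\mathcal K_r[\,\cdot\,,(Vs)^{\otimes(r-1)}]^\perp}{(r-1)!}. \tag{3.3}$$
Substituting the estimates of Step 3 gives $\hat m_a$ for $|a|\le2K-1$ and $\hat h_a$ for $|a|\le K-1$. Choose $\sum_{k\le\hat K_\ell}\hat w_k\delta_{\hat x_k}$ to minimize
$$\max_{|a|\le2K-1}\Big|\sum_k\hat w_k\hat x_k^a-\hat m_a\Big|.$$
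The search ranges over $1\le\hat K_\ell\le K$, weights in $[c_0/2,1]$, and $\Delta/4$-separated atoms of norm at most $M$. All weights and coordinates lie in $p^{-1}\mathbb Z$.

- **Step 5: restore the missed directions.** If $\gamma^{4K-4}d\le p$, let
$$P_k(x)=\prod_{i\ne k}\frac{\langle x-\hat x_i,\hat x_k-\hat x_i\rangle}{\|\hat x_k-\hat x_i\|^2}. \tag{3.4}$$
Otherwise let $P_k\equiv1$. Extend $m,h,\hat m,\hat h$ linearly from monomials to polynomials, and return
$$\hat\mu_k=V\hat x_k+\hat h(P_k)/\hat m(P_k),\qquad\hat z_\ell(b)=\arg\max_k\hat w_k\phi(b-\hat\mu_k).$$

If a step is undefined, the output is arbitrary. Step 4 has $p^{O(K^2)}$ candidates, so the number of arithmetic operations is polynomial for fixed $K$. Projection followed by moment fitting is the approach of Doss et al. (2023). The use of vector-valued moments to recover missed directions follows He and Cheng (2026).

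## 4 Theoretical results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. Fix $K\ge2$, $c_0\in(0,1)$, $M>0$ and $\kappa\ge1$. The constants $C,c>0$ depend only on these four numbers and may change between lines. Define

$$
\eta_1=\min\big\{\gamma(d/p)^{1/4},\ \gamma^K\sqrt{d/p}\big\},\qquad\eta_2=\gamma^{2K-1}\sqrt{L/p},\qquad\psi(x)=\min\{x,x^2/\Delta\}.
$$

The upper bound uses four assumptions.

- **Assumption 1 (mixtures).** We have $d>K$, $|S|\le g$ and $0<\Delta\le1$. For $\ell\in S$, we have $1\le K_\ell\le K$. For $k\ge1$, $w_{\ell k}\ge c_0$ and $\|\mu_{\ell k}\|\le M$. Distinct Gaussian centers of a group are at least $\Delta$ apart.

- **Assumption 2 (lifted sparse Riesz condition).** For all $|J|\le C_1g$ and all $A$,
$$\kappa^{-1}\sum_{\ell\in J}\|A_\ell\|_F^2\le\|\mathcal L_JA\|_F^2\le\kappa\sum_{\ell\in J}\|A_\ell\|_F^2.$$

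- **Assumption 3 (identifiable location).** Either (a) $w_{\ell0}\ge c_0$ for all $\ell\in S$, or (b) $U_S^\top U_S\succeq\kappa^{-1}I$.

- **Assumption 4 (number of tasks).** For a sufficiently large constant $C_2$,
$$p\ge C_2\big(\gamma^4d+\gamma^{4K-2}L+\tau^4\log q\big).$$

Some form of Assumption 3 is necessary. If there are no point masses, translating the centers by a vector in the kernel of $U_S$ leaves the law of the data unchanged.

Besides standard Gaussian, Bernstein and covering bounds (Vershynin, 2018), we use four known results.

**Lemma 1** (Lugosi and Mendelson, 2019; Hopkins, 2020). *Consider $N\ge C\log(2/\beta)$ i.i.d. vectors in $\mathbb R^k$ with covariance at most $s^2I$. A polynomial-time estimator of their mean has error at most $Cs\sqrt{\{k+\log(2/\beta)\}/N}$ with probability at least $1-\beta$.*

**Lemma 2** (Vershynin, 2018, Lemmas 6.2.2 and 6.2.3). *If $\xi,\xi'$ are independent centered vectors with sub-Gaussian norms at most one, then $\|\xi^\top B\xi'\|_{\psi_1}\le C\|B\|_F$.*

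**Lemma 3** (Krahmer et al., 2014, Theorem 3.1, with Dudley's bound). *Let $\mathcal B$ be a set of matrices with $\|B\|_F\le2$ and $\|B\|\le s\le1$. Suppose $\mathcal I=\int_0^\infty\sqrt{\log N(\mathcal B,\|\cdot\|,\epsilon)}\,d\epsilon\le1$, where $N$ is the covering number. For standard Gaussian $\xi$ and $0<t\le1$,*
$$
\mathbb P\Big\{\sup_{B\in\mathcal B}\big|\|B\xi\|^2-\|B\|_F^2\big|>C(\mathcal I+s)+t\Big\}\le2e^{-ct^2/s^2}.
$$

**Lemma 4** (see Tsybakov, 2009, Chapter 2). *Suppose $N\ge2$ distributions each have Kullback–Leibler divergence at most $0.1\log N$ from a common distribution. Then every test among them has maximal error probability at least $1/4$.*

Lemma 4 follows from Fano's inequality for $N\ge4$ and from Pinsker's inequality for $N\le3$. We next prove two further lemmas. The first quantifies the interference between groups.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold and $2\le r\le2K-1$. If $T$ has trace zero and satisfies (3.1), then*
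$$
\|\tilde y^\top T\tilde y\|_{\psi_1}\le C(\tau^2\|T\|_F+\|A\|_*). \tag{4.1}
$$
*Moreover, for unit vectors $u_i$,*
$$
\mathbb EQ_r=\mathcal K_r[A,u_3,\dots,u_r],\qquad(\mathbb EQ_r^2)^{1/2}\le C\tau^{r-2}(\tau^2\|A\|_F+\|A\|_*). \tag{4.2}
$$

*Proof of Lemma 5.* Write $\tilde y=G\zeta$ with $G=[U_S,\sigma n^{-1/2}I_n]$, so that $\|G\|\le\tau$. The vector $\zeta$ has independent blocks: one block $\tilde b_{\ell'}$ for each active group, and $n$ scalar noise blocks $\tilde\xi_i$. Each block is centered, because the roots of unity sum to zero. Each has bounded sub-Gaussian norm.

Put $B=G^\top TG$. The off-diagonal part of $\zeta^\top B\zeta$ equals $4\,\mathbb E_{J}\,\zeta_J^\top B_{J,J^c}\zeta_{J^c}$, where $J$ is a uniformly random set of blocks. By Lemma 2, applied to real and imaginary parts, its $\psi_1$ norm is at most $C\|B\|_F\le C\tau^2\|T\|_F$.

By (3.1), the diagonal part is
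$$
\tilde b_\ell^\top A\tilde b_\ell+\frac{\sigma^2}n\sum_iT_{ii}\tilde\xi_i^2.
$$
The singular value decomposition of $A$ bounds the norm of the first term by $C\|A\|_*$. Since $\operatorname{tr}T=0$, we may center each $\tilde\xi_i^2$ in the second term. Bernstein's inequality then bounds its norm by $C\tau^2\|T\|_F$. This proves (4.1).

The $i$th cumulant of $\tilde y$ is $\sum_ae^{2\pi\mathrm iai/r}$ times that of $y_1/\sqrt n$. This factor is zero for $0<i<r$ and equals $r$ for $i=r$. Hence $r^{-1}\mathbb E\tilde y^{\otimes r}$ is the $r$th cumulant of $y_1/\sqrt n$, which is a sum over the groups and the noise.

By Assumption 2, $T_\ell(A)$ exists and $\|T_\ell(A)\|_F\le\sqrt\kappa\|A\|_F$. It has trace zero because $\Pi(I_n)=0$. Contracting with it therefore removes the noise and every group other than $\ell$. This gives the expectation in (4.2).

Finally, Assumption 2 with $A_\ell=uu^\top$ gives $\|U_\ell^+\|\le\kappa^{1/4}$. Each linear factor in (3.2) thus has sub-Gaussian norm at most $C\tau$. Hölder's inequality completes the proof. □

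The second lemma is a multivariate form of the interpolation argument of Wu and Yang (2020).

**Lemma 6.** *Let $\sum w_k\delta_{x_k}$ and $\sum\hat w_k\delta_{\hat x_k}$ be measures on the ball of radius $M$ in $\mathbb R^K$. Suppose each has between $1$ and $K$ atoms, which are $\Delta/4$-separated and have weights in $[c_0/2,1]$. Suppose their moments of orders $0,\dots,2K-1$ differ by at most $\eta\Delta^{2K-1}$, with $\eta\le c$. Then they have equally many atoms. After relabeling, with $P_k$ as in (3.4),*
$$
\|\hat x_k-x_k\|\le C\Delta\eta,\qquad|\hat w_k-w_k|\le C\eta,\qquad|P_k(x_i)-\mathbb 1\{i=k\}|\le C\eta.
$$

*Proof of Lemma 6.* Fix $i$. Let $x'$ range over the points $x_j$ with $j\ne i$ and over all the $\hat x_j$. For each $x'$, take an affine function of unit slope that vanishes at $x'$ and equals $\|x_i-x'\|$ at $x_i$. The product of these functions has degree at most $2K-1$ and bounded coefficients. Integrating it against both measures gives
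$$
\prod_{j\ne i}\|x_i-x_j\|\prod_j\|x_i-\hat x_j\|\le C\eta\Delta^{2K-1},\qquad\text{so}\qquad\prod_j\frac{\|x_i-\hat x_j\|}\Delta\le C\eta. \tag{4.3}
$$
At most one factor of the last product is below $1/8$, so the smallest factor is at most $C\eta$. The same holds with the two measures exchanged. For small $\eta$ this matches the atoms one to one and proves the first bound.

For $i\ne k$, we have $|P_k(x_i)|\le\prod_{j\ne k}4\|x_i-\hat x_j\|/\Delta\le C\eta$, since the factor omitted from (4.3) is at least $1/8$. Each factor of $P_k(x_k)$ is $1+O(\eta)$. This proves the third bound.

The coefficients of $P_k$ are $O(\Delta^{1-K})$. Integrating $P_k$ gives $|\sum_iw_iP_k(x_i)-\hat w_k|\le C\eta$, and the second bound follows. □

Proposition 1 analyzes the selection step, and Proposition 2 analyzes the moment estimates. Write $\Omega_\ell=\operatorname{Cov}(b_{\ell1})$.

**Proposition 1.** *Under Assumptions 1, 2 and 4, with probability at least $1-\alpha/2$,*
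$$
\hat S=S\qquad\text{and}\qquad\max_{\ell\in S}\|\hat A_\ell-\Omega_\ell\|\le\nu:=C\tau^2\sqrt{(d+L)/p}.
$$

*Proof of Proposition 1.* Let $A^J$ and $W_J$ be the least squares solution and residual on $J$. Note that $\mathbb E\hat\Sigma=\mathcal L_S\Omega$.

For unit $u,v$, the number $u^\top A^S_\ell v$ is an average of independent copies of $Q_2(uv^\top)$. Also $u^\top(\mathcal L_\ell^*W_S)v=\langle\hat\Sigma,T\rangle$, where $T$ is the projection of $\mathcal L_\ell(uv^\top)$ onto the orthogonal complement of the range of $\mathcal L_S$. This $T$ has trace zero, satisfies (3.1) with $A=0$, and has $\|T\|_F\le\sqrt\kappa$. Moreover $\mathbb E\langle\hat\Sigma,T\rangle=0$.

Set $\epsilon^2=c_1/(2\kappa^3)$. Apply (4.1), Bernstein's inequality and a union bound over $1/4$-nets. By Assumption 4, with probability at least $1-\alpha/2$,
$$
\max_{\ell\in S}\|A^S_\ell-\Omega_\ell\|\le\nu\le\epsilon,\qquad\max_{\ell\le q}\|\mathcal L_\ell^*W_S\|\le\epsilon.
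$$
We work on this event. Since $c_0I\preceq\Omega_\ell\preceq(1+M^2)I$, we have
$$
c_0^2d/4\le\|A^S_\ell\|_F^2\le(2+M^2)^2d\qquad(\ell\in S).
$$

Suppose $|J\cup S|\le C_1g$, and put $H=A^J-A^S$. Because $\mathcal L_S^*W_S=0$,
$$
\|W_J\|_F^2\ge\|W_S\|_F^2-2\epsilon\sqrt{d|J|}\,\|H\|_F+\kappa^{-1}\|H\|_F^2\ge\|W_S\|_F^2-\kappa\epsilon^2d|J|.
$$
Hence $\Lambda(J)\ge\|W_S\|_F^2$. On the other hand, $\Lambda(\emptyset)\le\|W_S\|_F^2+(C_1-2)gc_1d$. After $\lfloor(C_1-2)g\rfloor+1$ moves we would have both $|J\cup S|\le C_1g$ and $\Lambda(J)<\|W_S\|_F^2$, a contradiction. So the search stops earlier, at a set $J$ with no admissible move.

Adding $\ell$ lowers the residual sum of squares by at least $\|\mathcal L_\ell^*W_J\|_F^2/\kappa$. Deleting $\ell$ raises it by at most $\kappa\|A^J_\ell\|_F^2$. Therefore
$$
\|\mathcal L_\ell^*W_J\|_F^2\le3\kappa c_1d\quad(\ell\notin J),\qquad\|A_\ell^J\|_F^2\ge c_1d/\kappa\quad(\ell\in J).
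$$
The lower bounds on the blocks give
$$
\|H\|_F^2\ge Z:=\frac{c_1d}\kappa|J\setminus S|+\frac{c_0^2d}4|S\setminus J|.
$$
Since $\mathcal L_{J\cup S}H=W_S-W_J$, Assumption 2 and the normal equations give
$$
\|H\|_F^2\le\kappa^2\|\mathcal L_{J\cup S}^*(W_S-W_J)\|_F^2\le\kappa^2\epsilon^2d|J\setminus S|+3\kappa^3c_1d|S\setminus J|=Z/2.
$$
Thus $Z=0$ and $J=S$. □

**Proposition 2.** *Let $\delta=\tau^{2K-1}\sqrt{L/p}$. Under Assumptions 1–4, with probability at least $1-\alpha$, the conclusion of Proposition 1 holds and every active group satisfies*
$$
\|\mu_k^\perp-\mu_i^\perp\|\le C\sqrt\nu\le\Delta/2\qquad(k,i\ge1), \tag{4.4}
$$
$$
|\hat m_a-m_a|\le C\delta\quad(|a|\le2K-1),\qquad\|\hat h_a-h_a\|\le C\big(\tau^{|a|+1}\sqrt{d/p}+\delta\big)\quad(|a|\le K-1). \tag{4.5}
$$

*Proof of Proposition 2.* Condition on the first half of the tasks, on the event of Proposition 1. We have $\Omega_\ell=(1-w_0)I+D$, where $D=\operatorname{Cov}(\mu_z)$ has rank at most $K$.

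By Weyl's inequality, the $(K+1)$th eigenvalue of the matrix in Step 2 is at most $1-w_0+\nu$. Hence $u^\top Du\le2\nu$ for every unit vector $u$ orthogonal to $V$. Since $u^\top Du\ge w_kw_i\langle u,\mu_k-\mu_i\rangle^2$, this and Assumption 4 prove (4.4). It also gives
$$
\operatorname{tr}(A_0D)\le2K\nu/(d-K)\le C\delta. \tag{4.6}
$$

Put $\bar\mu=\mu_z-\mathcal K_1$. Then $b-\mathcal K_1=\bar\mu+\mathbb 1\{z\ne0\}\xi$, where $\xi$ is standard Gaussian and independent of $z$. We have $\operatorname{tr}A_0=1$ and $\mathbb E[\mathbb 1\{z\ne0\}\bar\mu]=w_0\mathcal K_1$. Expanding the second and third central moments therefore gives
$$
\mathcal K_2[A_0]=1-w_0+\operatorname{tr}(A_0D),\qquad\mathcal K_3[A_0,\cdot\,]=w_0(I+2A_0)\mathcal K_1+\mathbb E[(\bar\mu^\top A_0\bar\mu)\bar\mu]. \tag{4.7}
$$
The last term has norm at most $2M\operatorname{tr}(A_0D)\le C\delta$.

Now apply Lemmas 1 and 5. With conditional probability at least $1-\alpha/2$, the scalars listed in Step 3 have error at most $C\delta$. On the same event, the vectors of order $2\le r\le K$ have error at most $C(\tau^r\sqrt{d/p}+\delta)$. Since $\|A_0\|_F\le C/\sqrt d$ and $\|A_0\|_*=1$, the error for $\mathcal K_3[A_0,\cdot\,]$ is at most
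$$
C(\tau^3/\sqrt d+\tau)\sqrt{(d+L)/p}\le C(\tau\sqrt{d/p}+\delta).
$$

Assumption 4 makes $\delta$ small, and (4.6)–(4.7) give $|\hat w_0-w_0|\le C\delta$. If Assumption 3(b) fails, then $w_0\ge c_0$, and (4.7) yields
$$
|\hat{\mathcal K}_1[v_i]-\mathcal K_1[v_i]|\le C\delta,\qquad\|\hat{\mathcal K}_1^\perp-\mathcal K_1^\perp\|\le C(\tau\sqrt{d/p}+\delta).
$$
If Assumption 3(b) holds, these bounds follow directly from Lemma 1, since the vectors used have mean $\mathcal K_1$ and covariance at most $C\tau^2I$.

The identities (3.3) come from
$$
\sum_{k\ge1}w_ke^{\langle t,\mu_k\rangle}=e^{-\|t\|^2/2}\big(\mathbb Ee^{\langle t,b\rangle}-w_0\big)
$$
and its gradient, evaluated at $t=Vs$. They express $m_a$ as a fixed polynomial in $w_0$ and the scalar cumulants. They express $h_a$ as a linear combination of vector cumulants of order at most $|a|+1$, with such polynomials as coefficients. All the true quantities are bounded, so (4.5) follows. □

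**Theorem 1.** *Under Assumptions 1–4, the following holds with probability at least $1-\alpha$. We have $\hat S=S$ and $\hat K_\ell=K_\ell$ for all $\ell\in S$. After relabeling within groups,*
$$
\max_{\ell\in S,\,k\ge1}\|\hat\mu_{\ell k}-\mu_{\ell k}\|\le C\Delta(\eta_1+\eta_2),\qquad\max_{\ell\in S,\,k\ge0}|\hat w_{\ell k}-w_{\ell k}|\le C\eta_2, \tag{4.8}
$$
$$
\max_{\ell\in S}\mathcal R_\ell(\hat z_\ell)\le C\psi(\Delta\eta_1+\eta_2). \tag{4.9}
$$

*Proof of Theorem 1.* Work on the event of Proposition 2 and fix a group. By (4.4), the $x_k$ are $\Delta/2$-separated. Rounding their coordinates and weights toward zero gives a candidate in Step 4 and changes the moments by $O(1/p)$. The fitted and true moments therefore differ by at most $C\delta=C\eta_2\Delta^{2K-1}$. Lemma 6 gives $\hat K_\ell=K_\ell$, the bound on the weights, and $\|\hat x_k-x_k\|\le C\Delta\eta_2$.

For either choice of $P_k$, we have $m(P_k)\ge c_0/2$ and
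$$
\frac{h(P_k)}{m(P_k)}-\mu_k^\perp=\frac{\sum_{i\ne k}w_iP_k(x_i)(\mu_i^\perp-\mu_k^\perp)}{m(P_k)}. \tag{4.10}
$$

Suppose first that $\gamma^{4K-4}d\le p$, so that $\eta_1=\gamma^K\sqrt{d/p}$. By Lemma 6 and (4.4), the norm of (4.10) is at most $C\Delta\eta_2$. By (4.5), replacing $h,m$ with $\hat h,\hat m$ changes the ratio by at most
$$
C\Delta^{1-K}(\tau^K\sqrt{d/p}+\delta)\le C\Delta(\eta_1+\eta_2).
$$

Suppose next that $\gamma^{4K-4}d>p$. Then $\eta_1=\gamma(d/p)^{1/4}$, and Assumption 4 forces $L\le d$. The norm of (4.10) is at most $C\sqrt\nu\le C\Delta\eta_1$. Replacing $h,m$ with $\hat h,\hat m$ costs $C(\tau\sqrt{d/p}+\delta)\le C\Delta(\eta_1+\eta_2)$. This proves (4.8).

For (4.9), put $\epsilon=\Delta\eta_1+\eta_2$ and fix $k\ne i$. Let
$$
f(b)=\log\frac{w_k\phi(b-\mu_k)}{w_i\phi(b-\mu_i)},
$$
and let $\hat f$ be its plug-in version. Where the Bayes rule chooses $k$ and $\hat z_\ell$ chooses $i$, we have $0\le f\le f-\hat f$. There the integrand of (2.2) is at most $f(b)\phi(b-\mu_k)$.

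Let $b\sim N(\mu_k,I)$. Both $f$ and $\hat f$ are affine. By (4.8), there is a standard Gaussian $\zeta\in\mathbb R^2$ such that
$$
f=f(\mu_k)+\|\mu_k-\mu_i\|\zeta_1,\qquad|f-\hat f|\le C\epsilon(1+\|\zeta\|).
$$
The contribution of the pair $(k,i)$ is therefore at most $\mathbb E|f-\hat f|\le C\epsilon$.

For a second bound, consider the shell $t-1\le\|\zeta\|<t$. On it, the condition $0\le f\le C\epsilon t$ confines $\zeta$ to a set of area at most $Ct^2\epsilon/\Delta$. The contribution is thus also at most
$$
C\sum_{t\ge1}t^3e^{-(t-1)^2/2}\epsilon^2/\Delta\le C\epsilon^2/\Delta.
$$
Summing over pairs proves (4.9). □

**Remark 1.** If $S$ is supplied, the term $\tau^4\log q$ can be dropped and Assumption 2 is needed only for $J=S$. In the regime of Yao et al., $\tau$ and $\Delta$ have order one and $\log g\ll d\ll p$. Taking $\alpha=e^{-d}$ then gives their rates $\sqrt{d/p}$ and $d/p$ with probability $1-e^{-d}$, for every fixed $K$ and without initialization.

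We now turn to lower bounds. Let $\gamma_*=\tau_*/\Delta$, with $\tau_*$ as in (1.1). Define $\eta_1^*,\eta_2^*$ like $\eta_1,\eta_2$, but with $\gamma_*$ for $\gamma$ and $\log(eg)$ for $L$, and truncate both at $1$.

**Theorem 2.** *Let $d>K$, $c_0\le1/(5K)$, $M\ge K^2+1$ and $\sigma>0$. Let $X$ be any design with $\max_\ell\|U_\ell\|\le2$, and fix $S$ with $|S|=g$. Let $\Theta$ consist of the parameters with active set $S$ and $K_\ell=K$ that satisfy Assumptions 1 and 3(a). Then*
$$
\inf_{\hat\mu}\sup_\Theta\mathbb P\Big\{\max_{\ell\in S}\min_{\pi}\max_k\|\hat\mu_{\ell\pi(k)}-\mu_{\ell k}\|\ge c\Delta(\eta_1^*+\eta_2^*)\Big\}\ge\frac14,
$$
$$
\inf_{\hat z}\sup_\Theta\mathbb P\Big\{\max_{\ell\in S}\min_\pi\mathcal R_\ell(\pi\circ\hat z_\ell)\ge c\,\psi(\Delta\eta_1^*+\eta_2^*)\Big\}\ge\frac14,
$$
*where $\pi$ ranges over permutations of $\{1,\dots,K\}$. For the second bound we assume $\eta_2^*\le\Delta$. Without this restriction it holds with $\pi$ fixed to the identity.*

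*Proof of Theorem 2.* The proof has five parts.

*(i) Information about one group.* For $J\subset S$, put
$$
\Sigma_J=\frac{\sigma^2}nI+\sum_{\ell\in J}U_\ell U_\ell^\top,\qquad F_\ell(J)=U_\ell^\top\Sigma_{J\cup\{\ell\}}^{-1}U_\ell.
$$
The matrix $F_\ell(J)$ decreases as $J$ grows, and it is at most $4(4+\sigma^2/n)^{-1}I$. Also $\sum_{\ell\in J}\operatorname{tr}F_\ell(J)\le n$.

Let $J_\rho$ contain each element of $S$ independently with probability $\rho$, where $(1-\rho)^{2K-1}=1/2$. The matrix $F_\ell(J_\rho)$ is independent of the event $\ell\in J_\rho$, so $\rho\sum_\ell\operatorname{tr}\mathbb EF_\ell(J_\rho)\le n$. At least $g/2$ groups thus have $\operatorname{tr}\mathbb EF_\ell(J_\rho)\le2n/(\rho g)$. Call them good.

For a good group, fewer than $d/3$ eigenvalues of $\mathbb EF_\ell(J_\rho)$ exceed $6n/(\rho gd)$. So there is a subspace $E_\ell$, of dimension greater than $2d/3$, on which $\mathbb EF_\ell(J_\rho)\preceq C\tau_*^{-2}I$.

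We now use sprinkling, as in percolation theory. The set $J_{1/2}$ is distributed as the union of $2K-1$ independent copies of $J_\rho$. By monotonicity and independence,
$$
\mathbb E\big(v^\top F_\ell(J_{1/2})v\big)^{2K-1}\le\big(v^\top\mathbb EF_\ell(J_\rho)v\big)^{2K-1}\le C\tau_*^{-(4K-2)} \tag{4.11}
$$
for every unit $v\in E_\ell$.

*(ii) Divergences.* Take $w_{\ell0}=1/2$ throughout. Consider two parameters that differ only in the Gaussian part of group $\ell$. For one task, reveal the set $J$ of groups with nonzero labels, and reveal all labels other than that of $\ell$. These variables have the same law under both parameters, and $J$ is distributed as $J_{1/2}$.

If $\ell\notin J$, the conditional laws agree. Otherwise, subtracting the known means and whitening gives unit-covariance mixtures with centers $B\mu_{\ell k}$, where $B=\Sigma_J^{-1/2}U_\ell$ and $B^\top B=F_\ell(J)$.

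Call their mixing measures $\Gamma,\Gamma'$. Translate both so that $\Gamma'$ has an atom at zero. Then $\Gamma'*\phi\ge c\phi$, so
$$
\mathrm{KL}(\Gamma*\phi\,\|\,\Gamma'*\phi)\le C\int\frac{(\Gamma*\phi-\Gamma'*\phi)^2}\phi=C\sum_{r\ge1}\frac1{r!}\Big\|\int x^{\otimes r}\,d(\Gamma-\Gamma')\Big\|_F^2. \tag{4.12}
$$

Our base mixture has weights $\omega=(2,2,1,\dots,1)/(K+2)$ and centers $\Delta x_kv$, where
$$
x_1=-1,\qquad x_2=1,\qquad x_k=Kk\quad(k\ge3).
$$
Here $v=v_\ell$ is a unit vector, taken in $E_\ell$ if the group is good. The small perturbations below remain in $\Theta$. Write $\chi(x)=\prod_k(x-x_k)$ and $\beta_u=\Delta\|Bu\|$.

*(iii) Perturbations off the line.* Put $\lambda_k=1/\{\omega_k\chi'(x_k)\}$. Then $\lambda_1\lambda_2<0$, and $\sum_k\omega_k\lambda_kP(x_k)=0$ for every polynomial $P$ of degree at most $K-2$.

In one good group, use the centers $\Delta(x_kv+\lambda_ku)$, where $u\in E_\ell\cap v^\perp$ and $\|u\|=t=c'\eta_1^*$. This subspace has dimension at least $\max(2,d/3)$. We can therefore choose at least $\max(2,e^{cd})$ such vectors with mutual distances at least $t/2$.

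Compare each of them with $u=0$. In the $r$th moment difference in (4.12), the term linear in $u$ vanishes for $r<K$. As $\beta_u,\beta_v\le1$, the difference has norm at most $C^r(\beta_v^{K-1}\beta_u+\beta_u^2)$. By (4.11) and Hölder's inequality, the divergence for all $p$ tasks is at most
$$
Cp\big(t^2\gamma_*^{-2K}+t^4\gamma_*^{-4}\big)\le Cc'^2d.
$$
For small $c'$, Lemma 4 applies. The center sets of distinct hypotheses are at distance at least $c\Delta t$.

*(iv) Perturbations along the line.* By Hermite interpolation, the map from $(\omega,x)$ to the moments of orders $0,\dots,2K-1$ has an invertible derivative. So there is a smooth curve $(\omega(t),x(t))$ through the base point along which the last moment increases by $t$ and the others stay fixed.

Let $P$ have degree at most $2K-1$. The derivative of $\sum_k\omega_k(t)P(x_k(t))$ at zero is the coefficient of $x^{2K-1}$ in $P$. This equals the sum of the residues of $P/\chi^2$. Hence
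$$
\dot x_k=\frac1{\omega_k\chi'(x_k)^2}>0,\qquad\dot\omega_k=\frac2{\chi'(x_k)^2}\sum_{i\ne k}\frac1{x_i-x_k}.
$$
Our choice of nodes gives $\dot\omega_1>0>\dot\omega_2$.

Let $t=c'\eta_2^*$. The reference hypothesis places every group at the point $-t$ of the curve. Each alternative moves one good group to $+t$. The moment differences in (4.12) vanish up to order $2K-2$, and they are at most $C^rt\beta_v^r$ afterwards. The divergence from the reference is thus at most
$$
Cpt^2\gamma_*^{-(4K-2)}\le Cc'^2\log(eg).
$$
There are at least $1+\lceil g/2\rceil$ hypotheses, so Lemma 4 applies again. Any two differ by at least $c\Delta t$ in the centers of some group. Parts (iii) and (iv) prove the first bound.

*(v) Excess risk.* Take two hypotheses from the same family and a group in which they differ. Let $f,f'$ be their log odds of label 1 against label 2. Let $O$ be the set where $|\langle v,b\rangle|$ is at most a small constant. In family (iii), require also $|\langle u,b\rangle|,|\langle u',b\rangle|\le3t$.

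On $O$, under both hypotheses, each ratio $\omega_k\phi(b-\mu_k)/\phi(b)$ is within a factor $1.1$ of its base value at $b=0$. So any label $k\ge3$ costs at least $c\phi(b)$. If $ff'<0$, labels 1 and 2 each cost at least $c\phi(b)\min(|f|,|f'|)$ under one of the hypotheses. The two excess risks of any rule therefore sum to at least
$$
c\int_{O\cap\{ff'<0\}}\min(|f|,|f'|)\,\phi. \tag{4.13}
$$

In family (iii),
$$
f(b)=-2\Delta\langle v,b\rangle+\Delta(\lambda_1-\lambda_2)\langle u,b\rangle+\Delta^2t^2(\lambda_2^2-\lambda_1^2)/2.
$$
With $\phi$-probability at least $0.3$, we have $|\langle u,b\rangle|,|\langle u',b\rangle|\le3t$ and $|\langle u-u',b\rangle|\ge t/2$. In that case the zeros of $f$ and $f'$ in the independent coordinate $\langle v,b\rangle$ are $O(t)$ and at least $ct$ apart. Integrating between them bounds (4.13) below by $c\Delta t^2=c\psi(\Delta t)$.

In family (iv), the log odds $f_t$ satisfy $f_0=-2\Delta\langle v,b\rangle$. At $t=0$ and $b=0$,
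$$
\partial_tf_t=(\dot\omega_1-\dot\omega_2)/\omega_1+\Delta^2(\dot x_1+\dot x_2)\ge c.
$$
Thus $f_t\ge ct$ and $f_{-t}\le-ct$ whenever $|\langle v,b\rangle|$ is at most a small multiple of $\min(1,t/\Delta)$. This bounds (4.13) below by $c\psi(t)$.

It remains to allow different permutations $\pi,\pi'$ under the two hypotheses. Assume $\eta_2^*\le\Delta$, so that $t\le c'\Delta$ in family (iv). For small $c'$, in both families, $O$ contains two sets of $\phi$-measure at least $c$. On the first $f,f'\ge c\Delta$, and on the second $f,f'\le-c\Delta$.

If $\pi^{-1}(1)\ne\pi'^{-1}(1)$, then at each point of the first set one of the two permuted rules misses label 1. The risks then sum to at least $c\Delta$, which is at least a constant multiple of the bounds above. The second set handles $\pi^{-1}(2)\ne\pi'^{-1}(2)$ in the same way. In the remaining case, the argument for (4.13) is unchanged.

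Consequently, a collection of rules can have loss below half the relevant bound under at most one hypothesis. Lemma 4 and the inequality $\psi(a+b)\le4\max\{\psi(a),\psi(b)\}$ finish the proof. □

The next result shows that Assumption 2 follows from the usual sparse Riesz condition, and that it also holds for Gaussian designs with $n\ll gd$. For $d=1$, results of the second kind appear in Khanna and Murthy (2017) and Fengler et al. (2021).

**Proposition 3.**

(i) *Suppose that, for all $|J|\le C_1g$, we have $|J|d\le n/2$ and the eigenvalues of $U_J^\top U_J$ lie in $[c_*,c^*]$. Then Assumptions 2 and 3(b) hold with $\kappa=\max\{(c^*)^2,2/c_*^2\}$.*

(ii) *Let $X$ have independent $N(0,1)$ entries, and fix $S$ with $|S|\le g$. Put $\bar d=d+\log(eq/\alpha)$ and suppose*
$$
n\ge C\bar d\,\log(egd)\big\{\sqrt g+\log(egd)\big\}. \tag{4.14}
$$
*With probability at least $1-\alpha$, Assumption 2 holds with $\kappa=72$, $\max_\ell\|U_\ell\|\le2$, and $\tau\le C\tau_*$.*

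*Proof of Proposition 3.* (i) Let $\Pi$ project onto matrices of trace zero. The matrix $B=\sum_{\ell\in J}U_\ell A_\ell U_\ell^\top$ satisfies $c_*\|A\|_F\le\|B\|_F\le c^*\|A\|_F$. Its rank is at most $n/2$, so $(\operatorname{tr}B)^2/n\le\|B\|_F^2/2$. The claim follows.

(ii) Let $n'=\lfloor n/2\rfloor$. Let $G_1$ and $G_2$ be the first and second sets of $n'$ rows of $X$, and let $\Pi$ keep the corresponding off-diagonal $n'\times n'$ block. Viewing $A$ as a block-diagonal matrix, we have $\|\mathcal LA\|_F=\|G_1AG_2^\top\|_F/n$.

Gaussian singular value bounds and a union bound give the following, with probability at least $1-\alpha/2$:

- $\max_\ell\|U_\ell\|\le2$ and $\|U_S\|\le2+\sqrt{gd/n}$;
- each block of $G_2/\sqrt{n'}$ has singular values in $[1/2,2]$;
- $\|(G_2)_J\|^2\le C(n+g\bar d)$ for all $|J|\le2C_1g$.

Fix $G_2$ satisfying the last two properties. Let $\mathcal A$ be the set of $A$ with $\|A\|_F=1$ and at most $C_1g$ nonzero blocks. Put $B_A=(I_{n'}\otimes G_2A^\top)/n'$ and $\xi=\operatorname{vec}(G_1^\top)$. Then $\|B_A\xi\|=\|G_1AG_2^\top\|_F/n'$, and
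$$
\tfrac12\le\|B_A\|_F\le2,\qquad\|B_A\|\le\frac2{\sqrt{n'}},\qquad\|B_A-B_{A'}\|\le\frac{C\sqrt{n+g\bar d}}n\|A-A'\|.
$$

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that the Euclidean unit ball has $\log N(\epsilon)\le C(\mathbb E\|Z\|)^2/\epsilon^2$ in any norm, where $Z$ is standard Gaussian. A block-diagonal Gaussian matrix has expected operator norm at most $C\sqrt{\bar d}$. Combining this with the volumetric bound gives
$$
\log N(\mathcal A,\|\cdot\|,\epsilon)\le C\bar d\min\{\epsilon^{-2},\ gd\log(3/\epsilon)\}\qquad(0<\epsilon\le2).
$$
Splitting the entropy integral at $(gd)^{-1/2}$, we obtain
$$
\mathcal I\le Cn^{-1}\sqrt{(n+g\bar d)\bar d}\,\log(egd).
$$
By (4.14), this is as small as we wish. Lemma 3 now gives $1/8\le\|B_A\xi\|^2\le5$ on $\mathcal A$, except with probability $2e^{-cn}\le\alpha/2$. Since $1/3\le n'/n\le1/2$, Assumption 2 follows. □

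Combining Theorems 1 and 2 with Proposition 3 gives the minimax rates.

**Corollary 1.** *Fix $\alpha<1/4$, and take $\Theta$ as in Theorem 2. Let $X$ be Gaussian. Suppose that (4.14) holds, and that Assumption 4 holds with $\tau_*$ in place of $\tau$ and a large enough constant. With probability at least $1-\alpha$ over $X$, the following statements hold, with constants that also depend on $\alpha$.*

1. *The minimax error of the centers over $\Theta$, at confidence $1-\alpha$, has the order (1.1).*
2. *If $\eta_2^*\le\Delta$, the minimax excess risk has order $\Delta(\eta_1^*)^2+(\eta_2^*)^2/\Delta$.*
3. *The estimator of Section 3 attains both rates without knowing $S$.*

In particular, within this range and at fixed $\Delta$, the rate $\sqrt{\{d+\log(eg)\}/p}$ is attainable if and only if $n\gtrsim gd+\sigma^2$. Theorem 2 also shows that the first two terms of Assumption 4 are necessary for an error $o(\Delta)$.

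**Remark 2.** A directly observed Gaussian mixture is the case $q=g=1$, $\sigma=w_{10}=0$, $n=2d$ and $U_1^\top U_1=I$. Theorem 1 applies by Proposition 3(i). Parts (ii)–(v) of the proof of Theorem 2 apply with $B=I$. Under Assumption 4, the minimax error of the centers therefore has order
$$
\min\big\{(d/p)^{1/4},\ \Delta^{-(K-1)}\sqrt{d/p}\big\}+\Delta^{-(2K-2)}p^{-1/2}.
$$
Adding the weight error in (4.8) gives the Wasserstein bound quoted in Section 1.

**Remark 3.** The results have the following limits.

- We assume bounded centers, as do Doss et al. (2023) and Nguyen et al. (2026). Yao et al. do not list this assumption, although their proof of the excess risk bound treats $\|\mu_{\ell1}-\mu_{\ell2}\|$ as bounded.
- The estimator uses $\sigma$ and the class parameters, including $\Delta$. We make no claim about EM.
- When $\eta_2^*>\Delta$, we have not shown that (4.9) is sharp for the risk minimized over relabelings.
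- Theorem 2 holds for all $n$, but we do not know whether it is sharp for $n\ll d\sqrt g$.

## References

Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Review of Economic Studies*, 77.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51.

Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Fengler, A., Haghighatshoar, S., Jung, P., and Caire, G. (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Transactions on Information Theory*, 67.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78.

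He, H. and Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.

Hopkins, S. B. (2020). Mean estimation with sub-Gaussian rates in polynomial time. *The Annals of Statistics*, 48.

Khanna, S. and Murthy, C. R. (2017). On the restricted isometry of the columnwise Khatri-Rao product. arXiv:1709.05789.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47.

Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97.

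Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. *IEEE Transactions on Signal Processing*, 63.

Pham, T., Rinaldo, A., and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: Sparsity and separation. arXiv:2612.08610.

Székely, G. J. and Rao, C. R. (2000). Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A*, 62.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48.

Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks. Manuscript. All comparisons refer to this text. The 2026 article doi:10.1080/01621459.2026.2657607 appears to be a later version, which we have not consulted.

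Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57.
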